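# Structural independence: Which exponential families are complete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural independence extends d-separation to arbitrary functions of independent background variables. Garrabrant et al. proved that on finite spaces it is equivalent to conditional independence in all product distributions, and Mayer extended this to infinite spaces with a reference measure. A parametric model contains only a small part of these distributions, and the two theorems do not say whether it has further independences. We settle this question for exponential families. Among all measurable, possibly noisy variables, such a family has only the structural independences if and only if its statistic satisfies a Sidon condition outside a null set. The background variables need not be independent. In particular, Gaussian distributions suffice for completeness on $\mathbb R^n$, and on every space a single one-parameter family suffices. Moreover, we remove the reference measure when the conditioning variable is discrete, and show that no set-theoretic criterion can do so in general.

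## 1 Introduction

An independence criterion should identify exactly those independences that hold throughout a model. For arbitrary functions $X,Y,Z$ on a finite product space, Garrabrant et al. [1, Theorem 6.2] give such a criterion: $X$ and $Y$ are independent given $Z$ in all product distributions if and only if their *histories* are disjoint given each value of $Z$. Mayer [3] proves the corresponding theorem for infinite spaces, using all product distributions dominated by a reference measure.

However, the completeness direction of these theorems has a strong hypothesis. On $\mathbb R^n$, it requires independence on an infinite-dimensional set of distributions. A causal model with fixed mechanisms and Gaussian noise offers only $2n$ parameters. Could nonlinear functions of the noise be independent for all values of these parameters without being structurally independent? We show that they cannot, and we determine which exponential families share this property.

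The paper makes four contributions.

1. **An exact characterization of complete families.** An exponential family is complete for noisy variables exactly when its statistic is *Sidon* (Theorem 6.1). In that case, independence on a set of parameters of positive measure already implies structural independence.
2. **Small complete families.** Two parameters per real factor suffice, which is optimal for $C^1$ statistics. With a Borel statistic, one parameter suffices for the whole space. On a product space with an atomless factor, no finite set of distributions suffices.
3. **Dependent background variables.** The theorem holds for every reference distribution. It therefore also covers arbitrary functions of Markov random fields.
4. **Removing the reference distribution.** For discrete $Z$, we characterize independence under all product distributions by a condition on finite boxes (Theorem 6.8). For general $Z$, we prove that no set-theoretic characterization exists (Proposition 6.9).

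**Overview.** Section 2 reviews earlier work, and Section 3 shows how completeness can fail in parametric families. Sections 4 and 5 define Borel factored spaces and Sidon statistics. Section 6 states the main theorem and its consequences, and Section 7 discusses its limits. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Structural independence

The finite theorem originates with Garrabrant [2] and was reformulated in [1]. The closest work to ours is Mayer's extension [3]. On product spaces, part (a) of Theorem 6.1 is a reformulation of his theorem, which also allows uncountable index sets and arbitrary measurable spaces. Parts (b) and (c) are our main results. The proof of Lemma 4.5 adapts the argument by relevant factors and mutual exclusion in [1, Appendix C], which is due to Mayer.

Garrabrant [2, Conjecture 1] conjectured that the finite theorem extends to finitely many infinite factors. Mayer shows that the finite rectangle condition is inadequate in general [3, Section 8], and names the removal of the reference measure as future work [3, Remark 1.1]. Section 6.3 addresses these questions.

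### 2.2 Faithfulness in parametric models

Almost every linear Gaussian or discrete Bayesian network is faithful [4, 5], and [1, Proposition 6.6] gives a related statement for finite factored spaces. Boeken, Forré and Mooij [6, Theorem 8] extend the former results to regular conditional exponential families, provided that one faithful parameter exists. The results in [4, 5, 6] concern nodes of a graph. We use the same analyticity principle. Our contribution is to decide, for arbitrary measurable variables, whether every non-structural independence fails at some parameter.

### 2.3 Complete order statistics

Our proof uses two independent samples and the uniqueness of Laplace transforms. These tools come from the theory of complete statistics [9] and complete order statistics [7, 8]. That theory ignores null sets of pairs of samples. We cannot ignore them, because conditional distributions are usually singular to the original distribution. To find the right notion of negligible set, we use Kellerer's duality theorem [10] in the form given in [11].

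## 3 Parametric families can have non-structural independences

Let $U_1,U_2$ be independent Gaussians of variance one. Then $U_1+U_2$ and $U_1-U_2$ are independent for all choices of the means, although they become dependent when the variances differ. Similarly, the integer and fractional parts of an exponential variable are independent at every rate, although both are functions of the same factor.

Counting parameters does not explain these failures. Let $U$ lie on the unit circle in $\mathbb C=\mathbb R^2$, with density proportional to $e^{\theta\cdot u}$ for $\theta\in\mathbb R^2$. Given $Z=U^4$, the possible values of $U$ are $v,iv,-v,-iv$, almost surely one in each quadrant. Since
$$e^{\theta\cdot v}e^{-\theta\cdot v}=e^{\theta\cdot iv}e^{-\theta\cdot iv},$$
the signs of the two coordinates of $U$ are independent given $Z$, for every $\theta$. The cause is the additive coincidence $v+(-v)=iv+(-iv)$. We will show that coincidences of this kind are the only obstruction to completeness.

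## 4 Borel factored spaces

All measurable spaces are standard Borel, and a *variable* is a Borel map. We write $\nu(f)=\int f\,d\nu$, and $\mathcal B(X)$ for the set of bounded real Borel functions of $X$.

### 4.1 Factored spaces and factorizing distributions

**Definition 4.1 (Borel factored space).** A *Borel factored space* $(\Omega,\mu,U)$ consists of a *reference distribution* $\mu$ on $\Omega$ and a nonempty countable family $U=(U_i)_{i\in I}$ of *background variables* $U_i\colon\Omega\to\Omega_i$. It is a *product space* if $\Omega=\prod_i\Omega_i$, the $U_i$ are the projections, and $\mu=\bigotimes_i\mu_i$.

For $J\subseteq I$, we write $U_J=(U_i)_{i\in J}$ and $\bar J=I\setminus J$.

**Definition 4.2 (Weight, factorizing distribution).** A *weight on $J$* is a function $w=\prod_{i\in F}w_i(U_i)$, where $F\subseteq J$ is finite and each $w_i$ is a positive Borel function bounded away from $0$ and $\infty$. Let $\mathcal W_J$ be the set of weights on $J$, and let $\mathcal W=\mathcal W_I$. For a distribution $\nu$, put $\nu^w=w\nu/\nu(w)$. A distribution *factorizes* if it is a total variation limit of distributions $\mu^w$ with $w\in\mathcal W$. We write $\Delta^\otimes$ for the set of factorizing distributions.

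**Lemma 4.3 (Factorizing densities).**

1. Every distribution with a $\mu$-density $\prod_{i\in F}p_i(U_i)$, where $F$ is finite and $p_i\ge0$, factorizes.
2. On a product space, $\Delta^\otimes$ is the set of product distributions $P\ll\mu$.

The proof is in Appendix A.1.

**Noisy variables.** The space $\Omega\times[0,1]$, with reference distribution $\mu\otimes\lambda$ for Lebesgue measure $\lambda$ and with the same $U$, is again a Borel factored space. Its factorizing distributions are the $P\otimes\lambda$ with $P\in\Delta^\otimes$, and we denote them by $P$ as well. We call its variables *noisy variables* on $\Omega$. They describe measurements whose error mechanism does not change with $P$, and they include all ordinary variables.

### 4.2 History

**Definition 4.4 (Separation, generation, history).** Let $\nu$ be any distribution on $\Omega$. A set $J\subseteq I$ *separates* $X$ from $Y$ under $\nu$ if $(X,U_J)$ and $(Y,U_{\bar J})$ are independent under $\nu$. It *generates* $X$ if it separates $X$ from a constant. The *history* $\mathcal H(X\mid\nu)$ is the intersection of all sets that generate $X$.

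**Lemma 4.5 (Separation).** Some set separates $X$ from $Y$ under $\nu$ if and only if $X$ and $Y$ are independent under $\nu^w$ for every $w\in\mathcal W$.

**Lemma 4.6 (History).** The history $\mathcal H(X\mid\nu)$ generates $X$. If $X$ and $Y$ are functions of $U$, then:

1. $J$ generates $X$ if and only if, under $\nu$, the variables $U_J$ and $U_{\bar J}$ are independent and $X$ is almost surely a function of $U_J$.
2. Some set separates $X$ from $Y$ if and only if $\mathcal H(X\mid\nu)\cap\mathcal H(Y\mid\nu)=\varnothing$.

Both lemmas are proved in Appendix A.2.

### 4.3 Structural independence

Let $(\mu_z)$ be a regular conditional distribution of $\mu$ given $Z$. Unless stated otherwise, "almost every $z$" refers to the law of $Z$ under $\mu$.

**Definition 4.7 (Structural independence).** We call $X$ and $Y$ *structurally independent given $Z$* if, for almost every $z$, some set $J_z\subseteq I$ separates $X$ from $Y$ under $\mu_z$.

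Consider a finite product space with uniform $\mu$. Then $\mu_z$ is uniform on $C=\{Z=z\}$, so $U_J$ and $U_{\bar J}$ are independent under $\mu_z$ exactly when $C$ is the product $C_J\times C_{\bar J}$ of its projections. By Lemma 4.6, we recover the definitions of [1].

## 5 Exponential families and Sidon statistics

**Definition 5.1 (Exponential family).** A *statistic* is a countable family $T=(T_k)_{k\in K}$ of real variables such that, for each $k$, we have $\mu(e^{\varepsilon|T_k|})<\infty$ for some $\varepsilon>0$. For finite $F\subseteq K$, let $N_F$ be the interior of $\{\theta\in\mathbb R^F:\mu(e^{\theta\cdot T_F})<\infty\}$. This is a convex open neighborhood of $0$. The family $\mathcal E(T)$ consists of the distributions
$$P_\theta=\frac{e^{\theta\cdot T_F}}{\mu(e^{\theta\cdot T_F})}\,\mu,\qquad F\subseteq K\text{ finite},\quad\theta\in N_F.$$

If each $T_k$ is a function of a single $U_i$, then $\mathcal E(T)\subseteq\Delta^\otimes$ by Lemma 4.3.

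A subset of an abelian group is called a Sidon set if the sum of two of its elements determines them up to order. We need a factorwise version of this property.

**Definition 5.2 (Sidon statistic).** A statistic $T$ is *Sidon* if there is a Borel set $\Omega_0$ with $\mu(\Omega_0)=1$ such that, for all $a,b,c,d\in\Omega_0$,
$$T(a)+T(d)=T(b)+T(c)\ \Longrightarrow\ \{U_i(a),U_i(d)\}=\{U_i(b),U_i(c)\}\text{ for all }i\in I.\tag{1}$$

**Proposition 5.3 (Examples).**

1. A statistic is Sidon if, for each $i$, it includes one of the following:
   - the entries of $U_i$ and $U_iU_i^\top$, where $\Omega_i=\mathbb R^{d_i}$ (Gaussian families);
   - $U_i$ and $\log U_i$, where $\Omega_i=(0,\infty)$ (gamma families);
   - $\log U_i$ and $\log(1-U_i)$, where $\Omega_i=(0,1)$ (beta families).
2. Every Borel factored space has a bounded Sidon statistic $T^*\colon\Omega\to\mathbb R$ with $\mathcal E(T^*)\subseteq\Delta^\otimes$.

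The proof is in Appendix B.

## 6 Soundness and completeness for exponential families

We write $X\perp\!\!\!\perp_PY\mid Z$ for conditional independence under $P$. A set $\Theta\subseteq N_F$ is a *uniqueness set* if no nonzero real analytic function on $N_F$ vanishes on $\Theta$. Every set of positive Lebesgue measure is a uniqueness set. If $|F|=1$, so is every set with an accumulation point in $N_F$.

### 6.1 Main theorem

**Theorem 6.1 (Characterization of complete exponential families).** Let $(\Omega,\mu,U)$ be a Borel factored space, and let $T$ be a statistic with $\mathcal E(T)\subseteq\Delta^\otimes$. For noisy variables $X,Y,Z$, consider these statements:

- (i) $X$ and $Y$ are structurally independent given $Z$.
- (ii) $X\perp\!\!\!\perp_PY\mid Z$ for every $P\in\Delta^\otimes$.
- (iii) $X\perp\!\!\!\perp_PY\mid Z$ for every $P\in\mathcal E(T)$.
- (iv) Every finite subset of $K$ lies in a finite $F\subseteq K$ for which $\Theta_F=\{\theta\in N_F:X\perp\!\!\!\perp_{P_\theta}Y\mid Z\}$ is a uniqueness set.

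Then the following hold.

- **(a)** Statements (i) and (ii) are equivalent.
- **(b)** If $T$ is Sidon, then all four statements are equivalent.
- **(c)** If $T$ is not Sidon, then there are noisy variables $X,Y,Z$, with $X$ and $Y$ binary, that satisfy (iii) but not (i).

For finite $K$, statement (iv) just says that $\Theta_K$ is a uniqueness set. The theorem follows from three lemmas, proved in Appendices C.1–C.3.

**Lemma 6.2 (Soundness).** Statement (i) implies (ii).

**Lemma 6.3 (From parameters to weights).** Suppose that $T$ is Sidon and (iv) holds. Then, for almost every $z$, the variables $X$ and $Y$ are independent under $(\mu_z)^w$ for every $w\in\mathcal W$.

The idea is to write a covariance as an integral over two independent samples $\omega,\omega'$. Changing $\theta$ reweights this integral by a function of $T(\omega)+T(\omega')$, while a weight $w$ reweights it by $w(\omega)w(\omega')$. The Sidon condition ensures that the sum determines this product.

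**Lemma 6.4 (From coincidences to independences).** If $T$ is not Sidon, then there are noisy variables $X,Y,Z$, with $X$ and $Y$ binary, that satisfy (iii) but not (ii).

*Proof of Theorem 6.1.* Lemma 6.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is immediate. If $T$ is Sidon, then Lemma 6.3, followed by Lemma 4.5 with $\nu=\mu_z$, gives (iv)$\Rightarrow$(i). This proves (b). Applying (b) to $T^*$ proves (a). Part (c) follows from (a) and Lemma 6.4. ∎

### 6.2 Small complete families

**Corollary 6.5 (Gaussians suffice).** Let $G$ be an undirected graph on $\{1,\dots,n\}$, and let $X,Y,Z$ be Borel functions on $\mathbb R^n$. Exactly one of the following holds.

1. $X\perp\!\!\!\perp_PY\mid Z$ for every $P$ whose Lebesgue density is a product of nonnegative functions of the cliques of $G$.
2. The independence fails for every nondegenerate Gaussian distribution in the graphical model of $G$, except for parameters in a closed Lebesgue null set. Here both the mean and the precision matrix vary.

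*Proof.* Let $\mu$ be standard Gaussian, let $I$ be the set of nonempty cliques, and let $U_c(\omega)=\omega_c$. Let $T$ consist of $\omega_v$ and $\omega_v^2$ for all vertices $v$, and $\omega_u\omega_v$ for all edges $uv$. Then $\mathcal E(T)$ is the Gaussian graphical model, and $T$ is Sidon by Proposition 5.3. The distributions in 1 include $\mathcal E(T)$, and they factorize by Lemma 4.3.

If $\Theta_K$ is a uniqueness set, Theorem 6.1 gives 1. Otherwise, $\Theta_K$ lies in the zero set of a nonzero analytic function on $N_K$, which is closed and null. ∎

The graph without edges answers the question from the introduction. If measurable functions of independent Gaussians are conditionally independent for a set of means and variances of positive measure, then they remain so for all independent inputs with densities.

**Corollary 6.6 (One curve suffices).** On any Borel factored space, let $(P_\theta)_{\theta\in\mathbb R}=\mathcal E(T^*)$. If $X$ and $Y$ are not structurally independent given $Z$, then $X\perp\!\!\!\perp_{P_\theta}Y\mid Z$ holds for only finitely many $\theta$ in each bounded interval. In particular, the independences common to $P_1,P_{1/2},P_{1/3},\dots$ are exactly the structural ones.

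*Proof.* An infinite bounded subset of $\mathbb R$ is a uniqueness set, so Theorem 6.1(b) applies. ∎

Neither the $2n$ parameters of the product Gaussians nor this infinite sequence can be reduced, in the following sense.

**Proposition 6.7 (Lower bounds).** Let $(\Omega,\mu,U)$ be a product space.

1. Suppose that $\Omega=\mathbb R^n$ has $n$ real factors and $\mu$ is equivalent to Lebesgue measure. Then every $C^1$ Sidon statistic $T\colon\mathbb R^n\to\mathbb R^d$ has $d\ge2n$.
2. If some $\mu_i$ is atomless, then any finitely many factorizing distributions share a non-structural independence between ordinary variables.

The proof is in Appendix C.4.

### 6.3 Extension: No reference distribution

Let $\Omega=\prod_{i\in I}\Omega_i$ with $I$ countable. We now consider all product distributions at once, including mutually singular ones. A *finite box* is a set $\prod_iB_i\subseteq\Omega$ in which each $B_i$ is finite and nonempty, and all but finitely many are singletons. After the singleton factors are dropped, it is a factored space in the sense of [1].

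**Theorem 6.8 (Finite boxes).** Let $X,Y,Z$ be variables on $\Omega$, and suppose that $Z$ takes countably many values. Then $X\perp\!\!\!\perp_PY\mid Z$ holds for every product distribution $P$ if and only if $X$ and $Y$ are structurally independent given $Z$ on every finite box.

The restriction on $Z$ cannot be removed, even by changing to a different combinatorial criterion.

**Proposition 6.9 (No set-theoretic criterion).** There are two triples of variables, each on a product of two standard Borel spaces, that are carried to each other by bijections of the factors and of the value spaces. The first triple is conditionally independent under every product distribution, and the second is not.

Both results are proved in Appendix C.5.

## 7 Discussion and conclusion

We have shown that completeness of structural independence in an exponential family is an additive property of its statistic. Structural independence is therefore the exact criterion in Gaussian, gamma and beta models, however nonlinear the variables are.

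Part (c) of the main theorem needs noisy variables. On a finite product space, ordinary variables give only finitely many distinct independence statements. A generic $\mu$ violates all the non-structural ones, so even $T=0$ is complete for them.

We have not characterized complete families that are not exponential. We have also not described the additional independences of a given non-Sidon family, such as the Gaussian location family.

## A Proofs for Section 4

We use the functional monotone class theorem in the following form. Suppose that a class of bounded functions contains $1$ and is closed under products. If a finite signed measure integrates every function in the class to zero, then it vanishes on the $\sigma$-algebra that the class generates. Note that $\mathcal W_J$ is such a class and generates $\sigma(U_J)$.

### A.1 Factorizing densities

*Proof of Lemma 4.3.* For 1, the functions $\prod_{i\in F}\min(p_i(U_i),c)$ increase to the density as $c\to\infty$, so they converge to it in $L^1(\mu)$. Each of them is the uniform limit of the weights $\prod_{i\in F}(\min(p_i(U_i),c)+\varepsilon)$ as $\varepsilon\downarrow0$. Normalization preserves the convergence.

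For 2, each $\mu^w$ is a product distribution dominated by $\mu$, and both properties pass to total variation limits. Conversely, let $P=\bigotimes_iP_i$ have $\mu$-density $p$. For finite $F$, we have $E_\mu[p\mid U_F]=\prod_{i\in F}\frac{dP_i}{d\mu_i}(U_i)$. These densities define factorizing distributions by 1, and they converge to $p$ in $L^1(\mu)$ as $F\uparrow I$. ∎

### A.2 Separation and history

Fix $\nu$. We write $E_w$ and $\operatorname{Cov}_w$ for expectation and covariance under $\nu^w$. We write $X\perp^*Y$ if $X$ and $Y$ are independent under every $\nu^w$. Let $R(X)$ be the set of indices $i$ for which $X\perp^*U_i$ fails.

**Lemma A.1 (Exclusion).** If $X\perp^*Y$, then $R(X)\cap R(Y)=\varnothing$.

*Proof.* Suppose that $i$ lies in both sets. Choose $f\in\mathcal B(X)$, $g\in\mathcal B(Y)$, $h_0,h_1\in\mathcal B(U_i)$ and $w_0,w_1\in\mathcal W$ with
$$\operatorname{Cov}_{w_0}(f,h_0)\ne0,\qquad\operatorname{Cov}_{w_1}(g,h_1)\ne0.$$
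Put $w_t=w_0^{1-t}w_1^t\in\mathcal W$ and $h_t=(1-t)h_0+th_1$. The functions $\operatorname{Cov}_{w_t}(f,h_t)$ and $\operatorname{Cov}_{w_t}(g,h_t)$ are analytic in $t\in\mathbb R$, and neither vanishes identically. Fix $t$ at which both are nonzero, and set $w=w_t$ and $h=h_t-E_wh_t$.

For small $|s|$, the function $w(1+sh)$ is a weight, and the corresponding distribution is $(1+sh)\nu^w$. Independence of $X$ and $Y$ under it gives
$$E_w[fg]+sE_w[fgh]=\big(E_wf+sE_w[fh]\big)\big(E_wg+sE_w[gh]\big).$$
Comparing coefficients of $s^2$ yields $E_w[fh]\,E_w[gh]=0$, contrary to the choice of $t$. ∎

**Lemma A.2 (Invariance).** Let $L\subseteq I$ be disjoint from $R(X)$. Then $E_{wv}f=E_wf$ for all $f\in\mathcal B(X)$, $w\in\mathcal W$ and $v\in\mathcal W_L$. Moreover, $X\perp^*U_L$.

*Proof.* If $v\in\mathcal W_{\{i\}}$ with $i\in L$, then $E_{wv}f=E_w[fv]/E_wv=E_wf$, since $X\perp^*U_i$. Applying this to one factor of $v$ at a time proves the first claim. Thus $E_w[fv]=E_wf\,E_wv$ for all $v\in\mathcal W_L$. The monotone class theorem extends this identity to all $v\in\mathcal B(U_L)$. ∎

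*Proof of Lemma 4.5.* By the monotone class theorem, applied once on each side, $J$ separates $X$ from $Y$ if and only if
$$\nu(fv\,gv')=\nu(fv)\,\nu(gv')\tag{2}$$
for all $f\in\mathcal B(X)$, $g\in\mathcal B(Y)$, $v\in\mathcal W_J$ and $v'\in\mathcal W_{\bar J}$.

Suppose that (2) holds. Every weight has the form $w=vv'$, and (2) gives $E_w[fg]=E_vf\,E_{v'}g$. Taking $g=1$ or $f=1$ identifies the two factors as $E_wf$ and $E_wg$. Hence $X\perp^*Y$.

Conversely, suppose that $X\perp^*Y$, and let $J=R(X)$. Lemma A.2 gives $X\perp^*U_{\bar J}$, so $R(U_{\bar J})\cap J=\varnothing$ by Lemma A.1. Applying Lemma A.2 to the variable $U_{\bar J}$ gives $U_{\bar J}\perp^*U_J$. In particular, $\nu(vv')=\nu(v)\nu(v')$.

Lemma A.1 also gives $R(Y)\cap J=\varnothing$. By Lemma A.2, we therefore have $E_{vv'}f=E_vf$ and $E_{vv'}g=E_{v'}g$. It follows that
$$\nu(fv\,gv')=\nu(vv')\,E_{vv'}f\,E_{vv'}g=\nu(v)E_vf\cdot\nu(v')E_{v'}g,$$
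which is (2). So $R(X)$ separates $X$ from $Y$. ∎

*Proof of Lemma 4.6.* The preceding argument with constant $Y$ shows that $R(X)$ generates $X$. If $J$ generates $X$ and $i\notin J$, then $J$ separates $X$ from $U_i$, so $i\notin R(X)$ by Lemma 4.5. Hence $\mathcal H(X\mid\nu)=R(X)$.

For 1, suppose that $J$ generates $X$. Then $U_J$ and $U_{\bar J}$ are independent. Let $f$ be the composition of $X$ with a Borel embedding into $[0,1]$. Since $(X,U_J)$ is independent of $U_{\bar J}$, we have $f=E_\nu[f\mid U]=E_\nu[f\mid U_J]$ almost surely. Thus $X$ is almost surely a function of $U_J$. The converse is immediate.

For 2, if $J$ separates $X$ from $Y$, then $J$ generates $X$ and $\bar J$ generates $Y$, so the histories are disjoint. Conversely, if they are disjoint, put $J=\mathcal H(X\mid\nu)$. By 1, the variables $X$ and $Y$ are almost surely functions of the independent variables $U_J$ and $U_{\bar J}$, respectively. So $J$ separates them. ∎

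## B Proofs for Section 5

For each $i$, fix a countable algebra that generates the Borel sets of $\Omega_i$. Let $A_1,A_2,\dots$ enumerate the events $\{U_i\in E\}$, where $i\in I$ and $E$ belongs to the $i$th algebra. The measure $\delta_{U_i(\omega)}+\delta_{U_i(\omega')}$ is determined by its values on that algebra. This gives the following observation.

$(*)$ The numbers $1_{A_m}(\omega)+1_{A_m}(\omega')$, for $m\ge1$, determine all the pairs $\{U_i(\omega),U_i(\omega')\}$.

*Proof of Proposition 5.3.* For 1, let $s=u+u'$ and $M=uu^\top+u'u'^\top$. Then $(u-u')(u-u')^\top=2M-ss^\top$. This determines $u-u'$ up to sign, so $s$ and $M$ determine $\{u,u'\}$. In the gamma and beta cases, the summed statistics determine $u+u'$ and $uu'$, and hence $\{u,u'\}$.

For 2, let
$$T^*=\sum_{m\ge1}4^{-m}1_{A_m}.$$
The number $T^*(\omega)+T^*(\omega')$ has the base-$4$ digits $1_{A_m}(\omega)+1_{A_m}(\omega')\in\{0,1,2\}$. Expansions with such digits are unique, so $T^*$ is Sidon by $(*)$. Replacing $T^*$ by a partial sum turns $e^{\theta T^*}$ into a weight, and these weights converge uniformly to $e^{\theta T^*}$. Hence every $P_\theta$ factorizes. ∎

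## C Proofs for Section 6

We use two standard facts about a distribution $P$ with $\mu$-density $p$. First, for $P$-almost every $z$, we have $0<\mu_z(p)<\infty$ and
$$P_z=p\,\mu_z/\mu_z(p).\tag{3}$$
Second, $X\perp\!\!\!\perp_PY\mid Z$ holds if and only if $X$ and $Y$ are independent under $P_z$ for $P$-almost every $z$. If $p>0$, then $P$ and $\mu$ have the same null sets.

In C.1 and C.2, we replace $\Omega$ by $\Omega\times[0,1]$, so that noisy variables become ordinary ones. This preserves the Sidon property.

### C.1 Soundness

*Proof of Lemma 6.2.* Let $P\in\Delta^\otimes$. Then $P$ has a $\mu$-density $p$, and there are weights $w_m$ with $\sum_m\mu(|w_m-p|)<\infty$. Hence $\mu_z(|w_m-p|)\to0$ for almost every $z$. By (3), the distributions $(\mu_z)^{w_m}$ converge to $P_z$ in total variation for $P$-almost every $z$.

By (i) and Lemma 4.5, for almost every $z$, the variables $X$ and $Y$ are independent under all $(\mu_z)^{w_m}$. Independence passes to the limit $P_z$. ∎

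### C.2 From parameters to weights

*Proof of Lemma 6.3.* Let $\Omega_0$ be as in Definition 5.2. Let $\mathcal F$ be the countable collection of finite sets $F\subseteq K$ for which $\Theta_F$ is a uniqueness set.

**Step 1: Choosing one null set.** For each $F\in\mathcal F$, choose countable dense subsets $Q_F\subseteq N_F$ and $\Theta'_F\subseteq\Theta_F$. By (3), almost every $z$ has the following properties for all $F\in\mathcal F$:

- $\mu_z(\Omega_0)=1$;
- $\mu_z(e^{\theta\cdot T_F})<\infty$ for every $\theta\in Q_F\cup\Theta'_F$;
- $X$ and $Y$ are independent under the normalization of $e^{\theta\cdot T_F}\mu_z$, for every $\theta\in\Theta'_F$.

Fix such a $z$ and put $\nu=\mu_z$. The set of $\theta$ with $\nu(e^{\theta\cdot T_F})<\infty$ is convex and contains $Q_F$. It therefore contains the open set $N_F$.

**Step 2: Two samples.** Fix $f\in\mathcal B(X)$ and $g\in\mathcal B(Y)$. On $\Omega_0^2$, define the map $S(\omega,\omega')=T(\omega)+T(\omega')$ and the finite signed measure
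$$\rho(d\omega,d\omega')=\big(f(\omega)-f(\omega')\big)\big(g(\omega)-g(\omega')\big)\,\nu(d\omega)\,\nu(d\omega').$$
For every nonnegative $p\in L^1(\nu)$, expanding the product gives
$$\int p(\omega)p(\omega')\,d\rho=2\big(\nu(pfg)\,\nu(p)-\nu(pf)\,\nu(pg)\big).\tag{4}$$

**Step 3: The measure $\rho$ vanishes on $\sigma(S)$.** Let $F\in\mathcal F$. By Step 1, the integral $D(\theta)=\int e^{\theta\cdot S_F}\,d\rho$ converges absolutely on $N_F$, so $D$ is analytic there. Equation (4) with $p=e^{\theta\cdot T_F}$ shows that $D$ vanishes on $\Theta'_F$. By continuity it vanishes on the uniqueness set $\Theta_F$, and hence on $N_F$.

Thus the images under $S_F$ of the positive and negative parts of $\rho$ have finite and equal Laplace transforms near $0$. By uniqueness of Laplace transforms, these images are equal, so $\rho$ vanishes on $\sigma(S_F)$. By (iv), the union of the $\sigma(S_F)$ over $F\in\mathcal F$ is an algebra that generates $\sigma(S)$. Hence $\rho$ vanishes on $\sigma(S)$.

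**Step 4: Weights.** Let $w\in\mathcal W$, and put $W(\omega,\omega')=w(\omega)w(\omega')$ on $\Omega_0^2$. This function depends only on the unordered pairs $\{U_i(\omega),U_i(\omega')\}$. By (1), it is constant on each level set of $S$.

For $r\in\mathbb R$, the sets $S(\{W>r\})$ and $S(\{W\le r\})$ are therefore disjoint analytic subsets of $\mathbb R^K$. By Lusin's separation theorem [12, Theorem 14.7], some Borel set $E$ contains the first and is disjoint from the second. Then $\{W>r\}=S^{-1}(E)$, so $W$ is $\sigma(S)$-measurable.

Step 3 now gives $\int W\,d\rho=0$. By (4), the functions $f$ and $g$ are uncorrelated under $\nu^w$. Since $f$, $g$ and $w$ were arbitrary, the lemma follows. ∎

### C.3 From coincidences to independences

We use the following consequence of Kellerer's duality theorem.

**Fact** ([11, Proposition 2.1]). Let $\mu$ be a distribution on a Polish space $\Omega$, and let $B\subseteq\Omega^4$ be Borel. Then one of the following holds.

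1. There are $\mu$-null sets $E_1,\dots,E_4$ such that every $q\in B$ has $q_j\in E_j$ for some $j$.
2. There is a distribution $\pi$ on $\Omega^4$ with all four marginals equal to $\mu$ and with $\pi(B)>0$.

*Proof of Lemma 6.4.* Let $B$ be the Borel set of quadruples $q=(q_{00},q_{01},q_{10},q_{11})$ such that
$$T(q_{00})+T(q_{11})=T(q_{01})+T(q_{10})$$
and $\{U_i(q_{00}),U_i(q_{11})\}\ne\{U_i(q_{01}),U_i(q_{10})\}$ for some $i$. Under the first alternative of the Fact, (1) would hold outside a Borel null set containing all $E_j$. Since $T$ is not Sidon, there is a $\pi$ as in the second alternative.

Draw $q$ from $\pi$, draw two fair bits $X,Y$ independently of each other and of $q$, and set $\omega=q_{XY}$. Then $\omega$ has distribution $\mu$. By the transfer theorem [13, Theorem 6.10], the same joint law can be realized with $(q,X,Y)$ a Borel function of $\omega$ and an independent uniform variable. Thus $q,X,Y$ are noisy variables. Define, with values in a disjoint union,
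$$Z=\begin{cases}q&\text{if }q\in B,\\(q,X,Y)&\text{otherwise.}\end{cases}$$

Let $P$ have a positive $\mu$-density $p$. Given a value of $Z$ of the second kind, $X$ and $Y$ are constant. Given $Z=q\in B$, the probability of $(X,Y)=(x,y)$ is proportional to $p(q_{xy})$, by (3). Hence $X\perp\!\!\!\perp_PY\mid Z$ holds if and only if
$$p(q_{00})\,p(q_{11})=p(q_{01})\,p(q_{10})\quad\text{for }\pi\text{-almost every }q\in B.\tag{5}$$
By the definition of $B$, every $P_\theta$ satisfies (5). This proves (iii).

By $(*)$, each $q\in B$ has an index $m$ with
$$1_{A_m}(q_{00})+1_{A_m}(q_{11})\ne1_{A_m}(q_{01})+1_{A_m}(q_{10}).$$
Since there are countably many indices, a single $m$ works on a subset of $B$ of positive $\pi$-measure. For the weight $w=2^{1_{A_m}}$, the factorizing distribution $\mu^w$ then violates (5). So (ii) fails. ∎

### C.4 Lower bounds

*Proof of Proposition 6.7.* For 1, suppose that $d<2n$, and let $S(\omega,\omega')=T(\omega)+T(\omega')$. The derivative of $S$ attains its maximal rank $r<2n$ on a nonempty open subset of $\mathbb R^{2n}$. By the constant rank theorem, there are local $C^1$ coordinates in which $S$ depends only on the first $r$ coordinates.

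The set $\Omega_0^2$ has full Lebesgue measure in these coordinates. By Fubini's theorem, some level set of $S$ contains infinitely many of its points. But (1) allows at most $2^n$ such points, a contradiction.

For 2, the $i$th marginals of the given distributions are dominated by $\mu_i$, so they are atomless. Lyapunov's convexity theorem says that the range of an atomless finite-dimensional vector measure is convex. By repeated halving, we can therefore partition $\Omega_i$ into four Borel sets $E_{xy}$, for $x,y\in\{0,1\}$, each of measure $1/4$ under $\mu_i$ and under all these marginals.

Define $X,Y$ by $U_i\in E_{XY}$. They are independent in each given distribution. Under $\mu$, both have history $\{i\}$, so they are not structurally independent. ∎

### C.5 No reference distribution

*Proof of Theorem 6.8.* Necessity follows by applying [1, Theorem 6.2] to the product distributions supported on a finite box.

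For sufficiency, fix $C=\{Z=z\}$, $f\in\mathcal B(X)$ and $g\in\mathcal B(Y)$, and put
$$\kappa(\omega,\omega')=1_C(\omega)1_C(\omega')\big(f(\omega)-f(\omega')\big)\big(g(\omega)-g(\omega')\big).$$
For $L\subseteq I$, let $s_L$ exchange the coordinates in $L$ between the two members of a pair. Let $F\subseteq I$ be finite, and let $\omega,\omega'$ agree outside $F$. We claim that
$$\sum_{L\subseteq F}\kappa\big(s_L(\omega,\omega')\big)=0.\tag{6}$$

Consider the finite box $B=\prod_i\{\omega_i,\omega'_i\}$, and let $D=B\cap C$. If $D$ is empty, all terms vanish. Otherwise, the hypothesis provides $J\subseteq F$ with $D=D_J\times D_{\bar J}$ such that, on $D$, the function $f$ depends only on $U_J$ and $g$ only on $U_{\bar J}$. The involution $s_J$ preserves $D^2$, where it reverses the difference of $f$ and preserves the difference of $g$. So $\kappa\circ s_J=-\kappa$ on $B^2$. Since composing with $s_J$ permutes the terms of (6), the claim follows.

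Let $P$ be a product distribution, with marginal $P_F$ on the coordinates in $F$. The measure $P_F\otimes P_F$ is invariant under every $s_L$. Integrating (6), with the coordinates outside $F$ held fixed, therefore gives
$$E_P[1_Cfg\mid U_{\bar F}]\;E_P[1_C\mid U_{\bar F}]=E_P[1_Cf\mid U_{\bar F}]\;E_P[1_Cg\mid U_{\bar F}].$$
Let $F\uparrow I$. By reverse martingale convergence and Kolmogorov's zero–one law, each conditional expectation converges almost surely to the unconditional one. Thus $X$ and $Y$ are independent given $C$ whenever $P(C)>0$. Since $Z$ takes countably many values, $X\perp\!\!\!\perp_PY\mid Z$ follows. ∎

*Proof of Proposition 6.9.* Let $\mathbb K$ be either $\mathbb R$ or the $3$-adic field $\mathbb Q_3$, and let $\Omega_1=\Omega_2=\{0,1\}\times\mathbb K$. Define linear forms on $\mathbb K^2$ by
$$\alpha_0(s,t)=s,\qquad\alpha_1(s,t)=t,\qquad\beta_0(s,t)=s+t,\qquad\beta_1(s,t)=s+2t.$$
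The maps $M_{xy}=(\alpha_x,\beta_y)$ have determinants $1,2,-1,-1$ for $xy=00,01,10,11$. At the point $((x,a),(y,b))$, set
$$X=x,\qquad Y=y,\qquad Z=M_{xy}^{-1}(a,b).$$
Both fields have dimension $2^{\aleph_0}$ over $\mathbb Q$, so there is a $\mathbb Q$-linear bijection between them. It commutes with all $M_{xy}$ and therefore carries one triple to the other.

For $\mathbb K=\mathbb Q_3$, every $M_{xy}$ is invertible over $\mathbb Z_3$. Let $Z_m$ be $Z$ modulo $3^m\mathbb Z_3^2$. It takes countably many values, and its level sets are the rectangles
$$\{(x,a):a\in\alpha_x(z)+3^m\mathbb Z_3\}\times\{(y,b):b\in\beta_y(z)+3^m\mathbb Z_3\}.$$
Conditioning a product distribution on a rectangle leaves the two factors independent. Hence $X\perp\!\!\!\perp_PY\mid Z_m$ for every product distribution $P$. The $\sigma$-algebras $\sigma(Z_m)$ increase and generate $\sigma(Z)$, so martingale convergence gives $X\perp\!\!\!\perp_PY\mid Z$.

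For $\mathbb K=\mathbb R$, let $x,y$ be fair bits and $a,b$ standard Gaussians with density $\varphi$, all independent. Then $(X,Y,Z)$ has density
$$p_{xy}(z)=\tfrac14\,\varphi(\alpha_x(z))\,\varphi(\beta_y(z))\,|\det M_{xy}|.$$
Thus $p_{01}p_{10}=2\,p_{00}p_{11}>0$ everywhere, and $X$ and $Y$ are dependent given $Z$. ∎
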